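# Limits of Efficient Learning in Sparse Linear MDPs: Representations, Emulators and Sparse Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a $k$-sparse linear MDP, only $k$ of the $d$ known features affect the rewards and transitions. Golowich, Moitra and Rohatgi showed that a near-optimal policy can then be found in polynomial time from $\mathrm{poly}(k,\log d)$ episodes. Can the relevant features be found as well? And must the whole model be sparse, or only the value function? Under standard assumptions on noisy parities, we show that their theorem can be improved in neither direction.

First, representation learning is harder than control. No polynomial-time algorithm can output even $d/20$ features, of any form, that express the Bellman backups of all sparse value functions. The same bound holds for emulators. An accompanying algorithm shows that the only obstacle is agnostic learning of the value class.

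Second, a single dense direction in the transitions destroys the guarantee, even if it leaves the optimal $Q$-function unchanged. For such linear MDPs, $\mathrm{poly}(k,\log d)$ episodes suffice statistically, but every polynomial-time algorithm needs $d/\mathrm{polylog}(d)$.

## 1 Introduction

Linear Markov decision processes (MDPs) are one of the few models with large state spaces that can be learned in polynomial time [JYWJ20]. The number of episodes required is polynomial in the number $d$ of features. This is costly for a designer who, unsure of which features matter, includes all of them.

In supervised learning, the Lasso removes this cost. It needs only the function being predicted to be sparse, and on well-conditioned data it also identifies the relevant features. Golowich, Moitra and Rohatgi [GMR23] found an analogue for reinforcement learning (RL). Suppose that the rewards and transitions depend on only $k$ features, with bounded coefficients. Their algorithm POEM finds an $\epsilon$-optimal policy in polynomial time from $\mathrm{poly}(k,A,H,1/\epsilon,\log d)$ episodes, where $A$ is the number of actions and $H$ is the horizon. We ask how far the analogy goes.

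### 1.1 Two questions

**Learning the features.** POEM does not output a representation. Earlier algorithms for low-rank MDPs do: they find a few features in which the Bellman backups of *all* candidate value functions are linear [MCK+21, MBFR23]. Such features can be reused for any later reward, but the known ways to find them take time $d^{\Omega(k)}$. It is argued in [GMR23] that selecting exactly $k$ features is likely intractable. Their Appendix B leaves open whether a larger set can be found efficiently.

POEM instead computes an *emulator*, a small model of the transitions. This model is required to be accurate only for the features averaged over a uniformly random action. A model-based planner would need accuracy for maxima over actions.

> **Question 1.** Can a small representation, or a small emulator, that is accurate for all sparse value functions be learned efficiently?

**Sparsity of the value function.** POEM needs the entire transition kernel to be sparse. Statistically, it is enough that the kernel has low rank and the optimal $Q$-function $Q^\star$ is sparse [JKA+17].

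> **Question 2.** Can a low-rank linear MDP with a sparse $Q^\star$ be learned efficiently from $\mathrm{poly}(k,A,H,\log d)$ episodes?

### 1.2 Main results

Both answers are negative. The first result assumes the hardness of learning parity with noise (LPN).

**Theorem 1.1** (Informal version of Theorem 4.1). *Under LPN, no polynomial-time algorithm learns a representation of dimension $d/20$, or an emulator of size $d/20$, that has error $1/\mathrm{poly}(k)$ on all $k$-sparse value functions. This holds for $k$-sparse linear MDPs with $A=H=2$, even with a generative model.*

In the hard instances, the features at the first step are orthonormal and just one non-constant feature affects the transition. POEM solves these instances for each sparse reward. If the best known LPN algorithm [BKW03] is optimal, the time lower bound is $d^{\Omega(k/\log(k\log d))-O(1)}$ for $k\le\sqrt d$. Thus enumerating supports is nearly optimal.

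The difficulty does not come from the use of improper regression.

**Theorem 1.2** (Informal version of Theorem 4.3 and Lemma 4.2). *Any agnostic learner for a class $\mathcal G$, proper or not, yields an efficient algorithm that finds a representation for $\mathcal G$ of dimension $\mathrm{poly}(k/\epsilon)$. Conversely, any algorithm that finds one of dimension $d/20$ can detect correlation with $\mathcal G$.*

For Question 2, we allow the transitions to use one direction outside the sparse support.

**Theorem 1.3** (Informal version of Theorem 5.1). *Assume sparse LPN and fix $\gamma>0$. There are $d$-dimensional linear MDPs of rank three, with $k\le d^\gamma$ and $A,H\le\mathrm{polylog}(d)$, in which $Q^\star$ is $k$-sparse and the transitions are $k$-sparse up to a rank-one term. Any algorithm that finds a $1/4$-optimal policy from $d/\mathrm{polylog}(d)$ episodes needs time $2^{k^{\Omega(1)}}$.*

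For these MDPs, either resource can be made small, but not both:

| Algorithm | Episodes | Time |
|---|---|---|
| LSVI-UCB [JYWJ20] | $\mathrm{poly}(d)$ | $\mathrm{poly}(d)$ |
| OLIVE [JKA+17], on a net of sparse functions | $\mathrm{poly}(k,\log d)$ | $2^{k\,\mathrm{polylog}(d)}$ |
| Any algorithm (Theorem 1.3) | at most $d/\mathrm{polylog}(d)$ | at least $2^{k^{\Omega(1)}}$ |

The obstacle is exploration. Given an exploratory policy, the same instances can be solved in polynomial time from $\mathrm{poly}(k)$ episodes (Remark 5.7).

### 1.3 Additional related work

**Hardness of RL.** Kane et al. [KLLM22, KLL+23] prove hardness for deterministic MDPs with linear optimal value functions. Their instances are not linear MDPs, for which polynomial time always suffices. Theorem 1.3 is a tradeoff between episodes and time inside that tractable class.

Regression and exploration are separated in [GMR24] for specially designed decoders, and in [RF25] for low-rank MDPs whose features are halfspace indicators. The latter is the closest work to ours. We borrow its idea of placing an agnostic learning problem in the next-state distribution. Tuning a termination probability to keep $Q^\star$ linear comes from statistical lower bounds such as [WWK21].

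**Supervised learning.** The correlation between a rectified linear unit and a parity is a standard source of hardness [GKKT17]. Encoding random constraints as one-hot vectors is also standard [Dan16, DV21]. Kothari and Livni [KL18] relate detecting correlation to agnostic learning. Our algorithm follows the greedy scheme of [MCK+21], with improper learners in place of its optimization oracles.

### 1.4 Organization of the paper

Section 2 gives definitions and Section 3 outlines the proofs. Section 4 treats representations and emulators. Section 5 treats sparse value functions.

## 2 Preliminaries

### 2.1 Linear MDPs

A *linear MDP* has known features $\phi_h(x,a)\in[-1,1]^d$, rewards $\langle\phi_h(x,a),\theta_h\rangle\in[0,1]$, and transitions
$$\mathbb P_h(x'\mid x,a)=\langle\phi_h(x,a),\mu_{h+1}(x')\rangle .$$
Its *transition norm* is $\max_h\sum_{x'}\|\mu_{h+1}(x')\|_1$. It is *$k$-sparse* if all $\theta_h$ and $\mu_{h+1}(x')$ lie in $\mathbb R^S$ for one unknown set $S\subseteq[d]$ of size at most $k$.

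The learner interacts in episodes and can evaluate the features. Its running time includes the time needed to evaluate its output.

**Definition 2.1.** A linear MDP is *$k$-sparse up to rank one* if it has transition norm at most $d^3$, and there are a set $S$ of size at most $k$ and vectors $\zeta_h\in\mathbb R^d$ such that:

1. $\theta_h\in\mathbb R^S$ and $\mu_{h+1}(x')\in\mathbb R^S+\mathbb R\zeta_h$ for all $h$ and $x'$;
2. $Q_h^\star=\langle\phi_h,w_h\rangle$ for some $w_h\in\mathbb R^S$ with $\|w_h\|_\infty\le1$.

### 2.2 Representations and emulators

Fix a step $h$, a distribution $\nu$ on its state-action pairs, and a class $\mathcal G$ of functions from next states to $[-1,1]$. Write $\mathcal Tg(x,a)=\mathbb E[g(x_{h+1})\mid x,a]$. The class of sparse value functions is
$$\mathcal V_k=\Big\{x\mapsto\max_a\langle\phi_{h+1}(x,a),w\rangle:\ \|w\|_0\le k,\ \|w\|_1\le1\Big\}.$$

**Definition 2.2.** A map $\psi$ from state-action pairs to $\mathbb R^D$ is an *$\epsilon$-representation* for $\mathcal G$ if, for every $g\in\mathcal G$, the function $\mathcal Tg$ is within $\epsilon$ in $L_2(\nu)$ of the span of the coordinates of $\psi$.

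**Definition 2.3.** Vectors $\hat\mu^1,\dots,\hat\mu^D$ and states $\tilde x^1,\dots,\tilde x^D$ form an *$\epsilon$-emulator* of size $D$ for $\mathcal G$ if, for all policies $\pi$ and all $g\in\mathcal G$,
$$\Big|\mathbb E^\pi g(x_{h+1})-\sum_j\langle\mathbb E^\pi\phi_h(x_h,a_h),\hat\mu^j\rangle\, g(\tilde x^j)\Big|\le\epsilon .$$

In [GMR23], $\mathcal G$ consists of the $d$ action-averaged features. Their emulators also satisfy norm and non-negativity conditions, which our lower bound does not need.

### 2.3 Hardness assumptions

Fix a rational $\rho\in(0,1)$. A *noise bit* is an independent $e\in\{\pm1\}$ with mean $\rho$. We consider two kinds of *planted* samples.

- **LPN.** The key $\xi\in\mathbb F_2^n$ is uniform. A sample is a uniform $\alpha\in\mathbb F_2^n$ with label $e(-1)^{\langle\alpha,\xi\rangle}$.
- **$t$-sparse LPN.** The key $\xi\in\{\pm1\}^n$ is uniform. A sample is a uniform tuple of distinct indices $(j_1,\dots,j_t)$ with label $e\,\xi_{j_1}\cdots\xi_{j_t}$.

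In *null* samples, the labels are independent uniform signs. A *distinguisher* tells planted samples from null samples with advantage at least $1/3$. The LPN assumption is that no distinguisher for LPN runs in polynomial time.

**Assumption 2.4** (Sparse LPN). For every $c$ there are an odd $t\ge3$ and a constant $\gamma>0$ such that no distinguisher for $t$-sparse LPN uses $n^c$ samples and time $2^{n^\gamma}$.

Assumptions of this type go back to [Fei02, Ale03]. Known algorithms [RRS17] and sum-of-squares lower bounds [KMOW17] suggest that $\gamma\to1$ as $t\to\infty$.

## 3 Technical overview

Both lower bounds use two distributions over next states that no efficient algorithm can tell apart. Linear functions of the features have the same mean under both. However, a secret *maximum* of linear functions does not.

**Representations.** Let one unknown feature decide which of the two distributions is used. This feature determines the backup of the secret value function, so every representation must nearly contain it. Yet the observed transitions appear not to depend on it.

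**Sparse value functions.** Now the rewards are observed, and regression on them would reveal the secret. We therefore place them at the last step, and end the episode with constant probability at each earlier step unless the action is excellent.

This creates a new leak. If the survival probability $y$ were proportional to the linear function $Q^\star$, then regressing survival on the features would reveal $Q^\star$. We instead compute $y$ from noisy parities, so that it approximates $Q^\star$ but appears independent of the features. The approximation error is then cancelled exactly by varying the mixture of the two next-state distributions, which have different values. Finally, a one-time pad makes $y$ a dense linear function of additional features.

## 4 Representations and emulators

In this section the learner observes no rewards. For the lower bounds, $h=1$ and $\nu$ is the initial distribution with a uniform action.

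**Theorem 4.1.** *Let $q$ be even, $k=q+2$, $d=q2^p+1$ and $\epsilon=\rho/(20k^{3/2})$, with $d$ sufficiently large. Consider $k$-sparse linear MDPs with $A=H=2$ and transition norm at most $2$. Suppose that on every such MDP a time-$T$ algorithm outputs, with probability $2/3$, an $\epsilon$-representation for $\mathcal V_k$ of dimension at most $d/20$. Then LPN in dimension $qp$ has a distinguisher running in time $\mathrm{poly}(T,d)$.*

*The same holds for $(\epsilon/2)$-emulators of size at most $d/20$. In both cases the algorithm may sample transitions from state-action pairs of its choice.*

### 4.1 From a representation to a distinguisher

Let $P$ be a distribution over pairs $(x',y)$, where $x'$ is a second-step state and $y$ is a uniform sign. For $i\in[d-1]$, define an MDP $M(P,i)$ as follows. The initial state $x\in\{\pm1\}^{d-1}$ is uniform. The actions are $a\in\{\pm1\}$, and $\phi_1(x,a)=(1,ax)$, with coordinates numbered from $0$. The next state is drawn from $P(\cdot\mid y=ax_i)$.

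This transition is linear, with
$$\mu_2(x')=P(x')\big(e_0+\mathbb E[y\mid x']\,e_i\big),$$
so its norm is at most $2$. For every $g$,
$$\mathcal Tg(x,a)=\mathbb E[g(x')]+\mathbb E[y\,g(x')]\cdot ax_i. \tag{1}$$

**Lemma 4.2.** *Let $d$ be sufficiently large. Suppose that on every $M(P,i)$ a time-$T$ algorithm outputs, with probability $2/3$, an $\epsilon$-representation for $\mathcal G$ of dimension $D\le d/20$. Then a test running in time $\mathrm{poly}(T,d)$ on samples from $P$ accepts*

- *with probability at least $0.6$ if $|\mathbb E[y\,g(x')]|\ge20\epsilon/3$ for some $g\in\mathcal G$, and*
- *with probability at most $0.25$ if $y$ is independent of $x'$.*

*Proof.* Choose $i$ uniformly and simulate $M(P,i)$ by rejection sampling. Reject if the algorithm exceeds its time or dimension bound. Otherwise, let $\psi$ be its output.

Draw $d^3$ fresh uniform pairs $(x,a)$ and work in the empirical $L_2$ space. Let $f_j(x,a)=ax_j$, and let $\Pi$ be the projection onto the span of $1$ and the coordinates of $\psi$. Accept if $\|\Pi f_i\|^2\ge1/2$.

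In the first case, suppose that the algorithm succeeds. By (1), some function in the span has population squared distance at most $(3/20)^2$ from $f_i$. By Markov's inequality, its empirical squared distance is below $1/2$ with probability at least $0.95$. The test then accepts, since $\|f_i\|=1$.

In the second case, $\psi$ is independent of $i$. By Hoeffding's inequality, with probability $1-o(1)$ all off-diagonal entries of the Gram matrix of the $f_j$ are at most $1/d$ in absolute value. Its operator norm is then at most $2$, so $\sum_j\|\Pi f_j\|^2\le2(D+1)$. At most $4(D+1)$ of the $d-1$ choices of $i$ lead to acceptance. ∎

*Proof of Theorem 4.1.* Given a sample $(\alpha,\ell)$, split $\alpha$ into blocks $\alpha_1,\dots,\alpha_q\in\mathbb F_2^p$, and draw uniform signs $s_1,\dots,s_q$. Set $x'=(\alpha,s)$ and $y=\ell\prod_js_j$. The second-step features are the constant $1$ and
$$a\,s_j(-1)^{\langle\alpha_j,v\rangle},\qquad j\in[q],\ v\in\mathbb F_2^p.$$
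For null samples, $y$ is independent of $x'$.

For planted samples, split the key in the same way and put $z_j=s_j(-1)^{\langle\alpha_j,\xi_j\rangle}$. The $z_j$ are independent uniform signs, and $y=e\prod_jz_j$. The function $\frac12+\frac a{2q}\sum_jz_j$ is linear in the features, with $q+1$ nonzero coefficients and $\ell_1$ norm $1$. Hence its maximum over actions,
$$g(x')=\frac12+\frac1{2q}\Big|\sum_jz_j\Big|,$$
belongs to $\mathcal V_k$.

For every even integer $r$, we have $\mathbb E\big[z_1z_2\,|z_1+z_2+r|\big]=\mathbf 1[r=0]$. On the event $z_3+\dots+z_q=0$, the product $z_3\cdots z_q$ is constant. This event has probability at least $1/\sqrt{2q}$. Therefore
$$|\mathbb E[y\,g(x')]|\ge\frac{\rho}{2q\sqrt{2q}}\ge\frac{20\epsilon}3,$$
and Lemma 4.2 gives the distinguisher.

Given an $(\epsilon/2)$-emulator, set $\psi_j=\langle\phi_1,\hat\mu^j\rangle$. For any $g\in\mathcal V_k$, the error $\mathcal Tg-\sum_jg(\tilde x^j)\psi_j$ has the form $c+aF(x)$, where $F$ is a linear form. The two policies $a=\pm\operatorname{sign}F(x)$ show that $|c|+\mathbb E|F|\le\epsilon/2$. Khintchine's inequality gives $\|F\|_2\le\sqrt2\,\mathbb E|F|$. Thus $\psi$ is an $\epsilon$-representation. ∎

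The hidden feature matters for control. With the second-step reward $\frac12+\frac a{2q}\sum_jz_j$, the MDP is still $k$-sparse. By (1), every policy that ignores $x_i$ then loses $\Omega(k^{-3/2})$.

### 4.2 From an agnostic learner to a representation

An *agnostic learner* for $\mathcal G$ with accuracy $\gamma$ takes independent samples $(x',y)$ with $y\in[-1,1]$. With high probability it returns a $[-1,1]$-valued function $f$, not necessarily in $\mathcal G$, such that
$$|\mathbb E[yf]|\ge\sup_{g\in\mathcal G}|\mathbb E[yg]|-\gamma .$$

**Theorem 4.3.** *Consider a linear MDP with transition norm at most $C$, where $C\geq 1$, and let $\epsilon,\delta\in(0,1)$. Given transitions sampled from $\nu$, one can compute with probability $1-\delta$ an $\epsilon$-representation for $\mathcal G$ of dimension $O(C^4/\epsilon^4)$.*

*The algorithm has $O(C^4/\epsilon^4)$ rounds. Each round makes $d$ calls to an agnostic learner with accuracy $\mathrm{poly}(\epsilon/C)$, on one shared sample. Apart from these calls, it uses $\mathrm{poly}(C,1/\epsilon,\log(d/\delta))$ samples and polynomial time.*

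In particular, enumerating a net of $\mathcal V_k$ gives a small representation in time $(dC/\epsilon)^{O(k)}$. For an explicit list of value functions, the time is polynomial.

*Proof.* Write $\phi=\phi_h$, $\mu=\mu_{h+1}$ and $\Sigma=\mathbb E_\nu\phi\phi^\top$. For any $f$ bounded by $1$, put $w_f=\sum_{x'}f(x')\mu(x')$. Then
$$\mathcal Tf=\langle\phi,w_f\rangle,\qquad\|w_f\|_1\le C,\qquad\mathbb E[\langle r,\phi\rangle f(x')]=r^\top\Sigma w_f\ \text{ for all }r .$$
Set
$$\alpha=\frac{\epsilon^2}{8C},\qquad\sigma=\frac\alpha4,\qquad D_0=\frac{16C^2}{\alpha^2},\qquad\Lambda=1+\frac{C\sqrt{D_0}}\sigma .$$
Compute an empirical second-moment matrix $\hat\Sigma$ whose entries are within $\alpha/(C\Lambda)^2$ of those of $\Sigma$. Maintain a matrix $V$, initially empty, whose columns $v_1,v_2,\dots$ have $\ell_1$ norm at most $C$. Repeat the following steps with fresh samples.

1. For each $j\in[d]$, let $c_j$ minimize $\|e_j-Vc\|_{\hat\Sigma}^2+\sigma^2\|c\|_2^2$, and put $r_j=e_j-Vc_j$.
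2. For each $j$, run the learner with labels $\langle r_j,\phi\rangle/\Lambda$ and accuracy $\alpha/\Lambda$, obtaining $f_j$. Estimate $|r_j^\top\Sigma w_{f_j}|$ to within $\alpha$.
3. If all estimates are at most $3\alpha$, output $\psi=V^\top\phi$.
4. Otherwise, choose $j$ with a larger estimate. Append to $V$ a vector $v$ with $\|v\|_1\le C$ and $\|v-w_{f_j}\|_{\hat\Sigma}\le\alpha/4$.

The minimum in step 1 is at most $1$, so $\|c_j\|_2\le1/\sigma$. Hence $\|r_j\|_1\le\Lambda$ while $V$ has at most $D_0$ columns, and the labels lie in $[-1,1]$.

Step 4 is $\ell_1$-constrained least squares. With $n$ samples, its squared prediction error is $O(C^2\sqrt{\log(d/\delta)/n})$ [GMR23, Corollary A.3]. This bound transfers to $\hat\Sigma$ by entrywise closeness. By Hoeffding's inequality and a union bound, we may assume that all estimates and calls succeed.

*Correctness.* At termination, $|r_j^\top\Sigma w_g|\le5\alpha$ for all $j$ and all $g\in\mathcal G$. Hence $|r_j^\top\hat\Sigma w_g|\le6\alpha$. Put
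$$c=\sum_j(w_g)_jc_j,\qquad r=\sum_j(w_g)_jr_j=w_g-Vc .$$
The normal equations give $V^\top\hat\Sigma r=\sigma^2c$, so
$$r^\top\hat\Sigma r=r^\top\hat\Sigma w_g-\sigma^2\|c\|_2^2\le6\alpha C .$$
Since $\|r\|_1\le C\Lambda$, we conclude that $r^\top\Sigma r\le7\alpha C\le\epsilon^2$.

*Termination.* Give $\mathbb R^d\oplus\ell_2$ the semi-inner product $\hat\Sigma\oplus I$, and put $\tilde v_i=(v_i,\sigma e_i)$. Suppose that round $i$ selects the index $j$, and write $f^{(i)}=f_j$. Then $|r_j^\top\hat\Sigma w_{f^{(i)}}|\ge\alpha$.

The vector $(r_j,-\sigma c_j)$ has norm at most $1$ and is orthogonal to $\tilde v_1,\dots,\tilde v_{i-1}$. Its inner product with $\tilde v_i$ is at least $3\alpha/4$ in absolute value. So Gram–Schmidt gives orthonormal vectors $o_i$ with $\langle o_i,\tilde v_i\rangle\ge3\alpha/4$. Moreover, $\tilde v_i$ is within $\alpha/2$ of $(w_{f^{(i)}},0)$. After $D$ rounds, therefore,
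$$\frac{D\alpha}4\le\sum_{i\le D}\langle o_i,(w_{f^{(i)}},0)\rangle\le\sum_{x'}\sum_{i\le D}|\langle o_i,(\mu(x'),0)\rangle|\le\sqrt D\sum_{x'}\|\mu(x')\|_{\hat\Sigma}\le C\sqrt D .$$
Thus $D\le D_0$. ∎

## 5 Linear MDPs with a sparse value function

**Theorem 5.1.** *Fix an integer $c\ge2$ and an odd $t\ge3$. For large $n$, let $d=n^c$ and $k=n+2$. There is a family of $d$-dimensional linear MDPs with $H=O(\log d)$ and $A=\mathrm{polylog}(d)$, each of which is $k$-sparse up to rank one and has transitions of rank at most three. There is also a number $m=d/\mathrm{polylog}(d)$ with the following property.*

*Suppose that on every member of the family an algorithm finds a $1/4$-optimal policy with probability $2/3$, using $m$ episodes and time $T$. Then $t$-sparse LPN has a distinguisher that uses $n^{c+2}$ samples and time $T\cdot\mathrm{poly}(d)$.*

Theorem 1.3 follows by taking $c$ large and choosing $t$ from Assumption 2.4. Implicit constants below depend on $c$, $t$ and $\rho$.

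### 5.1 Hands and the survival test

Let $h_2$ denote binary entropy. Fix $\beta\in(0,1/2)$ with $t\,h_2(\beta)\le\frac12\log_2(1+\rho)$, and fix a rational $\delta\in(0,\beta/24]$. Set
$$H=\lceil8\ln(100d)\rceil+1,\qquad\kappa=\frac1{20H},\qquad\Delta=\rho(\delta/2)^t,$$
$$L=\lceil2\Delta^{-2}\ln(2/\kappa)\rceil,\qquad b=\lceil2t^2L/\Delta\rceil,\qquad W=tb,$$
$$q=(1+\rho)^b2^{-W},\qquad A=\lceil\ln(1/\kappa)/q\rceil .$$
Then $W=O(\log H)$ and $A=\mathrm{poly}(H)$. We take $n$ large enough that $\kappa\le\delta$.

A *card* is a pair $(j,s)\in[n]\times\{\pm1\}$. A *hand* is a sequence of $W$ cards with distinct indices, divided into $b$ blocks of $t$ cards. Given a key $\xi\in\{\pm1\}^n$, define
$$z_i=s_i\xi_{j_i},\qquad U=\frac1W\sum_iz_i,\qquad u=\frac{3+U}4\in[1/2,1].$$
We call $u$ the *score* of the hand.

We use two distributions on hands. In both, the indices are uniform and independent of $z$.

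- Under $\mathcal D_0$, the vector $z$ is uniform. This distribution does not depend on the key.
- Under $\mathcal D_1$, the blocks of $z$ are independent. Each has density $1+\rho\prod_iz_i$ with respect to the uniform distribution on $\{\pm1\}^t$.

For $\iota\in\{0,1\}$, let $v_\iota$ be the expected largest score among $A$ independent hands from $\mathcal D_\iota$.

**Lemma 5.2.** *We have $v_1\ge1-\kappa$ and $v_0\le1-\beta/4$. In particular, $v_1-v_0\ge\beta/5$.*

*Proof.* Under $\mathcal D_1$, a hand has score $1$ with probability $q$, and $(1-q)^A\le\kappa$.

Under $\mathcal D_0$, a hand has at most $\beta W$ negative $z_i$ with probability at most
$$2^{-W(1-h_2(\beta))}\le q(1+\rho)^{-b/2}.$$
Since $Aq\le\ln(1/\kappa)+1$ and $b\ge\ln(1/\kappa)$, for large $n$ the probability that this happens for some hand is at most $1/2$. Otherwise, all scores are at most $1-\beta/2$. ∎

The *survival test* for a hand has three steps.

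1. Choose $tL$ positions in sequence, each uniformly from the blocks not yet used. Divide them into $L$ consecutive groups of $t$.
2. Give each group the label $e\prod_iz_i$, where the product is over the group and $e$ is a fresh noise bit. Let $\bar\ell$ be the average label.
3. Let $\hat U$ be the least multiple of $\delta$ that is at least $(\bar\ell/\rho)^{1/t}+\delta$. Pass with probability $(3+\hat U)/4$, clipped to $[0,1]$.

Let $y=y(z)$ be the overall probability of passing. Let $y_\varnothing$ be the probability of passing when the labels are replaced by independent uniform signs.

**Lemma 5.3.** *For every hand, $(1-\kappa)u\le y\le u+2\delta$. Moreover, $y_\varnothing\le7/8$.*

*Proof.* Given the earlier choices, the next $z_i$ has mean equal to the average of $z$ over the unused blocks. This average is within $2tL/b$ of $U$. Replacing the factors by $U$ one at a time shows that each label has conditional mean within $2t^2L/b\le\Delta$ of $\rho U^t$. By the Azuma–Hoeffding inequality, with probability at least $1-\kappa$,
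$$|\bar\ell/\rho-U^t|\le2\Delta/\rho=2^{1-t}\delta^t .$$

For odd $t$ and real $x,x'$, we have $|x^t-x'^t|\ge2^{1-t}|x-x'|^t$. So on this event $U\le\hat U\le U+3\delta$, and the probability in step 3 lies in $[u,u+\delta]$. The bounds on $y$ follow, since $\kappa\le\delta$.

For uniform labels, the same argument with $U=0$ gives $y_\varnothing\le3/4+2\delta\le7/8$. ∎

### 5.2 The hard MDPs

**Tags.** Set
$$r=\lceil\log_2(200Hd)\rceil,\qquad N=\lfloor d/(2r)\rfloor,\qquad R=200Hd,\qquad m=\lfloor N/(2A)\rfloor-1 .$$
The values $y(z)$ are rational, with a common denominator $K$ of $\mathrm{polylog}(n)$ bits. Each step $h$ has its own key $\xi^h$ and its own *pad*
$$P_h:[r]\times[N]\to[0,R)\cap K^{-1}\mathbb Z .$$
The family consists of one MDP for each choice of keys and pads. A *tag* for a hand at step $h$ consists of uniform indices $i_1,\dots,i_r\in[N]$ and the number
$$\tau=y(z)+\sum_{l\le r}P_h(l,i_l).$$

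**States and features.** A state at step $h$ is either the absorbing state $\bot$ or a *live* state. A live state holds one tagged hand for each action. Let $\nu^h_\iota$ be the distribution of a live state whose hands are drawn independently from $\mathcal D_\iota$ with key $\xi^h$. The initial distribution is $\nu_1^1$.

At a live state, the features of an action are computed from its hand and tag:

- the constant $1$, and a flag equal to $1$;
- the $n$ coordinates of $\frac1W\sum_is_ie_{j_i}$;
- the number $\tau/(rR+1)$, and the indicator vector of $\{(l,i_l):l\le r\}$ in $\mathbb R^{rN}$.

At $\bot$, all features except the constant are zero. We append zeros to reach dimension $d$. Let $S$ consist of the first $n+2$ coordinates.

Write $u(x,a)$ and $y(x,a)$ for the score and passing probability of the hand of action $a$, and set both to zero at $\bot$. Then $u$ is linear in the coordinates in $S$, with coefficients $0$, $3/4$ and $\xi^h_j/4$. Also $y=\langle\phi,\zeta_h\rangle$, where $\zeta_h$ rescales $\tau$ and subtracts the pad. This vector satisfies $\|\zeta_h\|_1\le dR$.

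**Rewards and transitions.** The reward is $u(x,a)$ at step $H$ and zero earlier. Let $\lambda=(1-\kappa)v_1$. For $h<H$, define
$$\mathbb P_h(\cdot\mid x,a)=p_1\nu_1^{h+1}+p_0\nu_0^{h+1}+(1-y)\mathbf 1_\bot, \tag{2}$$
where
$$p_1=\frac{\lambda u-v_0y}{v_1-v_0},\qquad p_0=\frac{v_1y-\lambda u}{v_1-v_0}.$$

**Lemma 5.4.** *Equation (2) defines a linear MDP that is $k$-sparse up to rank one and has transitions of rank at most three. It satisfies $Q_h^\star=\lambda^{H-h}u$, and its optimal value is at least $0.9$.*

*Proof.* Direct calculation gives
$$p_0+p_1=y,\qquad p_0v_0+p_1v_1=\lambda u. \tag{3}$$
The lower bound in Lemma 5.3 gives $p_0\ge0$. Next, $\lambda\ge1-2\kappa\ge1-2\delta$ and $u\ge1/2$ at live states. So Lemmas 5.2 and 5.3 give
$$\lambda u-v_0y\ge(\beta/4-2\delta)u-2\delta\ge\beta/8-3\delta\ge0 .$$
Hence $p_1\ge0$, and (2) is a probability distribution.

The kernel (2) is a linear combination of the three functions $1$, $u$ and $y$. Its coefficients are signed measures of total variation $O(1/\beta)$. This proves the rank bound and condition 1 of Definition 2.1. It also bounds the transition norm by $O(dR/\beta)\le d^3$.

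We have $Q^\star_H=u$. If $Q^\star_{h+1}=\lambda^{H-h-1}u$, then $V^\star_{h+1}$ has mean $\lambda^{H-h-1}v_\iota$ under $\nu_\iota^{h+1}$. By (3), $Q_h^\star=\lambda^{H-h}u$. The optimal value is therefore $\lambda^{H-1}v_1\ge1-2\kappa H=0.9$. ∎

### 5.3 Simulating a step without its key

Call a tag *blank* if the term $y(z)$ is omitted from $\tau$. Blank tags can be generated without the key.

**Lemma 5.5.** *Suppose that the pads are uniformly random. For any learner that uses $m+1$ episodes, making all tags blank changes the distribution of the interaction by at most $1/100$ in total variation.*

*Proof.* Each step uses at most $(m+1)A\le N/2$ tags. Draw all their indices in advance. Call a pad entry *private* if exactly one tag uses it.

Independently for each $l$, a given tag shares its entry in row $l$ with probability at most $1/2$. So every tag has a private entry, except with probability $Hd\,2^{-r}\le1/200$.

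Choose one private entry for each tag, and condition on all other entries. The chosen entry is independent of the interaction before its tag appears, and is not used again. Adding $y\in[0,1]$ to it changes its distribution by at most $1/R$. The sum over all tags is at most $Hd/R=1/200$. ∎

We must also generate a hand together with the outcome of its test. Both involve parities of the same cards. This is possible because the test uses at most one card from each block.

**Lemma 5.6.** *There is a procedure that takes $\iota\in\{0,1\}$, uses $O(bn)$ sparse LPN samples in expectation, and outputs a hand and a bit with the following distribution.*

- *On planted samples with key $\xi$, the hand has distribution $\mathcal D_\iota$ with key $\xi$. Given the hand, the bit has mean $y(z)$.*
- *On null samples, the hand has distribution $\mathcal D_0$. The bit is independent of the hand and has mean $y_\varnothing$.*

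*Proof.* The procedure is as follows.

1. Choose positions as in the survival test.
2. For each group, draw a sample and place its indices at the group's positions, with uniform signs $s_i$. Label the group by the sample's label times the product of these signs.
3. Put a uniform card in the first position of each empty block. Every block now has exactly one card.
4. For each block, draw samples until the first index of the sample matches that card. Place the other $t-1$ indices in the remaining positions. If $\iota=0$, give them uniform signs. If $\iota=1$, choose their signs uniformly subject to the product of all $t$ signs in the block being the sample's label.
5. If the hand contains a repeated index, start again. Otherwise, output the hand and the result of step 3 of the survival test on the group labels.

Given the test positions, every sequence of $W$ distinct indices has the same probability, and this probability does not depend on the positions. So the output indices are uniform and independent of the positions. A restart has probability $O(W^2/n)$, which gives the sample bound.

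Now condition on the positions and indices. Suppose that the samples are planted. The $z_i$ placed in steps 2 and 3 are independent and uniform, and each group label equals $e\prod_iz_i$. If $\iota=0$, the remaining $z_i$ are uniform. If $\iota=1$, they are uniform subject to the product over each block being a fresh noise bit, which gives the density $1+\rho\prod_iz_i$. In either case $z$ is independent of the test positions and of the noise in the group labels. This proves the first claim.

If the samples are null, all signs and group labels are independent and uniform. This proves the second claim. ∎

### 5.4 Putting it all together

*Proof of Theorem 5.1.* For $0\le h\le H-1$, define an experiment $G_h$ with independent uniform keys, uniform pads and blank tags.

- At steps $1,\dots,h$, hands and survival are generated as in the MDP.
- At steps $h+1,\dots,H-1$, every live state has hands drawn from $\mathcal D_0$, and survives with probability $y_\varnothing$ whatever the action.

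Run the learner, cutting it off at $m$ episodes or time $T$. Then run its policy for one more episode. Stop and accept as soon as any episode survives to step $H$. No nonzero reward ever needs to be generated. Let $a_h$ be the acceptance probability.

By Lemma 5.4, a $1/4$-optimal policy survives to step $H$ with probability at least $0.65$. Lemmas 5.5 and 5.3 therefore give
$$a_{H-1}\ge\tfrac23\cdot0.65-0.01>0.42,\qquad a_0\le(m+1)(7/8)^{H-1}\le0.01 .$$

Given sparse LPN samples, perform the following trial. First make the key uniform: draw $\xi'\in\{\pm1\}^n$ and multiply each label by $\xi'_{j_1}\cdots\xi'_{j_t}$. Then choose $h\in[H-1]$ uniformly and simulate the steps as follows.

- **Before step $h$,** use keys of our own. Since $W=O(\log\log n)$, the numbers $y(z)$, $v_0$ and $v_1$ can be computed exactly in polynomial time.
- **At step $h$,** we know which component $\iota$ of (2) was selected, with $\iota=1$ if $h=1$. Apply Lemma 5.6 once for each action. Show the hands to the learner, and let the bit of its chosen action decide survival.
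- **After step $h$,** proceed as in $G_h$.

By Lemma 5.6, this trial is $G_h$ on planted samples and $G_{h-1}$ on null samples. Its acceptance probabilities in the two cases differ by
$$\frac{a_{H-1}-a_0}{H-1}\ge\frac{0.4}H .$$

Run $O(H^2)$ independent trials on the given samples, and as many on null samples that we generate ourselves. Comparing the two averages identifies the case with probability at least $0.9$. The expected number of samples is $O(H^2dbn)=o(n^{c+2})$, and the expected time is $T\cdot\mathrm{poly}(d)$. By Markov's inequality, imposing the bounds in the theorem costs $o(1)$ in advantage. ∎

**Remark 5.7** (Exploration is the obstacle). Suppose that we are given a policy that survives to step $H$ with constant probability. Follow it to step $h$ and take a uniform action. Let $\varphi_j$ be the $j$-th card feature. The $z_i$ are pairwise independent and uniform under both $\mathcal D_0$ and $\mathcal D_1$. So, conditional on the state being live,
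$$\mathbb E\big[(r_h+V^\star_{h+1}(x_{h+1}))\,\varphi_j\big]=\frac{\lambda^{H-h}\,\xi_j^h}{4Wn},$$
where $r_h$ is the reward. Estimating these signs for $h=H,\dots,1$ recovers every key exactly from $\mathrm{poly}(k)$ episodes.

**Remark 5.8** (The perturbation is small). Replacing $y$ by $(1-\kappa)u$ in (2) gives a $k$-sparse linear MDP with the same $Q^\star$, which POEM learns. Each transition changes by at most $p_0\le15\delta/\beta$ in total variation. This can be made an arbitrarily small constant.

**Remark 5.9** (Scope). The features are given by a public formula, but the learner is not told which tags are valid. To make the state space public too, replace each tag by the indicator vector of the whole hand. The dimension becomes $n^{O(\log\log n)}$, and under Assumption 2.4 the same proof still gives a negative answer to Question 2. The construction uses polylogarithmically many actions. We do not know whether Theorem 5.1 holds with two.
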